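# When Repeat Consumption Tips: An Exact Criterion for Non-Increasing Recency Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recency model of repeat consumption, in which a user starts from a finite history containing at least two distinct items and repeatedly copies the item from $j$ steps ago with probability proportional to $w_j$. For non-increasing weights, Anderson, Kumar, Tomkins, and Vassilvitskii showed that if $\sum_j w_j<\infty$, then with positive probability the process *tips*, meaning that it eventually consumes a single item forever. We give a necessary and sufficient condition on non-increasing weights for tipping to have probability one. For $w_j=j^{-\alpha}$ the condition is $\alpha\ge 3/2$; the best earlier result known to us requires $\alpha>2$. We also prove, for all non-increasing weights, that every item almost surely has a limiting share of consumption, and we determine when some item almost surely has share one. The two conditions agree for power laws but differ in general.

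**Keywords:** Repeat consumption; recency; copying process; tipping; coalescence

## 1. INTRODUCTION

A listener who keeps replaying what she has heard lately may end up with a single song, or she may keep several in rotation for life. Which of these happens should depend on how quickly her memory fades. In this paper we determine that dependence exactly in a simple model, assuming only that older consumptions never count for more than newer ones.

We work with the recency model of Anderson et al. [2]. Each consumption is a copy of an earlier one, and the consumption $j$ steps back is chosen with probability proportional to $w_j$. As in their analysis of tipping, the weights are non-increasing and no new items arrive after the initial history. They proved that summable weights make the process tip with positive probability, and that non-summable weights give every item an infinite expected number of copies. This leaves open whether tipping, when possible, is inevitable.

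**An exact criterion for tipping.** Our main result is that there are three regimes. For non-summable weights, every item almost surely recurs forever. Summable weights split into two classes, according to an explicit series test on the weights. In one class the process tips almost surely. In the other, every nonempty set of initial items has a positive probability of being exactly the set that survives. For power laws the three regimes are separated by the exponents $1$ and $3/2$, and the process tips almost surely at $3/2$ itself.

**Long-run shares.** Next, we show that the fraction of consumptions going to each item converges almost surely. Some item takes share one almost surely if and only if $\sum_n\lambda_n^{-2}=\infty$, where $\lambda_n$ is the mean look-back distance at time $n$. Otherwise the vector of shares has full support in the simplex.

**Comparing shares to tipping.** One might expect that, for summable weights, an item with share one must drive out its competitors. We show that this is false. There are summable non-increasing weights for which some item almost surely has share one, and yet with positive probability every item is consumed infinitely often.

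## 2. RELATED WORK

**Limits of the recency model.** The result we sharpen is the dichotomy in Lemmas 1 and 2 of [2]. The closest later work is by Chierichetti, Kumar, and Tomkins [7], who consider power-law weights. They obtain limiting frequencies for $0\le\alpha<1$ and a single surviving item for $\alpha>2$. Our results cover the remaining exponents and all other non-increasing weights.

**Copying from an infinite past.** Hammond and Sheffield [10] join each integer to an earlier one using independent, identically distributed lags. For aperiodic lags, their graph is connected exactly when the associated renewal sequence is not square-summable. For regularly varying tails the transition is at tail exponent $1/2$, which corresponds to $\alpha=3/2$. The significance of this exponent for coalescing ancestral lines is thus due to them. Blath et al. [6] find the same transition in seed bank models.

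Connectivity concerns two fixed ancestral lines, whereas tipping requires all but finitely many consumptions to agree. Indeed, as remarked in [10], if a lag reaching past the origin produces a fresh random sign, then both signs recur whenever the mean lag is infinite. The distinction between taking over a population and eliminating all other lineages is studied for a different class of genealogies by Foxall and Labossiere [9].

**Averaging recursions.** Expectations in our model satisfy a recursion in which each term is an average of earlier ones. Lepsveridze and Mossel [11] study the convergence of such recursions when the averaging weights are within polylogarithmic factors of uniform, or have a fixed limiting shape. We use monotonicity in place of these assumptions.

**Techniques.** We borrow several tools. Van den Berg and Kesten [4] obtained negative correlations for coalescing walks from the disjoint-occurrence inequality; see also Arratia [3]. Our random marks are the ghost field of percolation theory [1]. The truncated Wald estimate in Lemma 1 is classical [8]. Expansions in martingale differences were used for the Hammond–Sheffield model and its extensions in [5].

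## 3. THE RECENCY MODEL

### 3.1 Description of the model

Throughout the paper, $w_1\ge w_2\ge\cdots\ge0$ and $w_1>0$. Write $W_n=\sum_{j\le n}w_j$, allowing $n=\infty$. We fix a history $x_0,\dots,x_{h-1}$, let $E$ be the set of items in it, and assume $|E|\ge2$.

Let $J_1,J_2,\dots$ be independent *lags* with $\Pr[J_n=j]=w_j/W_n$ for $1\le j\le n$. The *parent* of position $n\ge1$ is $\pi(n)=n-J_n$, and $x_n=x_{\pi(n)}$ for $n\ge h$. The parents define a tree rooted at $0$. The *line* of $n$ is the path $n,\pi(n),\pi(\pi(n)),\dots,0$.

An item *survives* if it is consumed infinitely often. The process *tips* if exactly one item survives. Define

$$M_n=\sum_{j\le n}jw_j,\qquad \lambda_n=\mathbb E J_n=\frac{M_n}{W_n},\qquad \theta(m,n)=\sum_{j\le n}w_j\min\Big(1,\frac jm\Big).$$

A *ladder* is an infinite sequence of positive integers $n_0,n_1,\dots$ with $n_{r+1}\ge2n_r$. Its *cost* is

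$$\sum_{r\ge0}2^{-r}\theta_r^{-2},\qquad\text{where }\theta_r=\theta(n_r,n_{r+1}).$$

**THEOREM 1.** *Let the weights be non-increasing and let $|E|\ge2$.*

1. *If $W_\infty=\infty$, then almost surely every item of $E$ survives.*
2. *If $W_\infty<\infty$ and some ladder has finite cost, then each nonempty subset of $E$ is, with positive probability, exactly the set of survivors. In particular, the probability of tipping is strictly between $0$ and $1$.*
3. *If $W_\infty<\infty$ and every ladder has infinite cost, then the process tips almost surely.*

**THEOREM 2.** *Let the weights be non-increasing. Almost surely, the share $F(e)=\lim_n\frac1n|\{i<n:x_i=e\}|$ exists for every $e\in E$. If $\sum_n\lambda_n^{-2}=\infty$, then almost surely some item has share one. Otherwise, the support of $(F(e))_{e\in E}$ is the whole probability simplex on $E$.*

Section 6 reduces the test in Theorem 1 to a single series under a tail condition that summable power laws satisfy.

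### 3.2 Basic properties

We use the following facts freely. The quantity $\theta(m,n)$ is non-increasing in $m$ and non-decreasing in $n$, while $m\theta(m,n)$ is non-decreasing in $m$. Also $\theta(m,m)=M_m/m$. Comparing the terms $j=2i-1,2i$ with the term $j=i$ gives

$$\theta(m,2n)\le4\theta(m,n),\qquad M_{2n}\le4M_n,\qquad\lambda_{2n}\le4\lambda_n.\tag{1}$$

The law of $J_n$ is that of $J_{n+1}$ conditioned to be at most $n$. Hence $J_n$ is stochastically non-decreasing in $n$, and $\lambda_n$ is non-decreasing. Since the weights are non-increasing, $\Pr[\pi(n)=k]$ is non-decreasing in $k<n$. Equivalently, the law of $J_n$ is a mixture of uniform laws on sets $\{1,\dots,t\}$ with $t\le n$.

We also use two published results.

- *The Abel–Dini theorem.* If a series of positive terms $a_n$ has partial sums $A_n\to\infty$, then $\sum a_n/A_n=\infty$.
- *The BKR inequality* [12]. Let $\mathcal A,\mathcal B$ be events in a finite product of finite probability spaces. The probability that there are two disjoint sets of coordinates whose values force $\mathcal A$ and $\mathcal B$, respectively, is at most $\Pr[\mathcal A]\Pr[\mathcal B]$.

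### 3.3 Ancestral lines

Let $G(n,k)$ be the probability that the line of $n$ contains $k$. Monotonicity of the weights determines $G$ quite precisely.

**LEMMA 1.** *For $k\ge1$, the limit $g_k=\lim_nG(n,k)$ exists and lies in $[1/(8\lambda_k),\,2/\lambda_k]$. For $n>k$,*

$$\Big(1-\frac kn\Big)g_k\le G(n,k)\le\frac{g_k}{1-k/n},\qquad\Big(1-\frac kn\Big)g_k\le\frac1n\sum_{i<n}G(i,k)\le g_k.\tag{2}$$

*Moreover, for $d\ge1$,*

$$G(k+d,k)\le\frac{2}{\mathbb E\min(J_k,d)}.\tag{3}$$

PROOF. Put $S_n=\sum_{i<n}G(i,k)$, so that $S_n=0$ for $n\le k$. We show by induction on $n>k$ that

$$\frac{S_n}{n}\le G(n,k)\le\frac{S_n}{n-k}.\tag{4}$$

These two inequalities say that $S_{n+1}/(n+1)\ge S_n/n$ and $S_{n+1}/(n+1-k)\le S_n/(n-k)$. If they hold at all indices strictly between $k$ and $n$, then

$$\frac{i-k}{n-k}S_n\le S_i\le\frac inS_n\qquad(0\le i<n),$$

the cases $i\le k$ being trivial. Each average $(S_n-S_i)/(n-i)$ therefore lies between $S_n/n$ and $S_n/(n-k)$. Since $G(n,k)=\mathbb E\,G(n-J_n,k)$ is a convex combination of these averages, (4) follows.

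Consequently $S_n/n$ increases and $S_n/(n-k)$ decreases to a common limit $g_k$. Together with (4), this gives (2).

Let $u^{(a)}_i$ be the probability that a walk from $0$, with independent steps distributed as $J_a$, visits $i$. Comparing the probabilities of individual paths gives

$$u_i^{(2k)}\le G(k+i,k)\le u_i^{(k)}\qquad(0\le i<k).$$

Truncate the steps of the walk at $d$ and stop it on reaching $[d,\infty)$. It stops in $[d,2d)$, so Wald's identity gives

$$d\le\mathbb E\min(J_a,d)\sum_{i<d}u_i^{(a)}\le2d.$$

Thus $S_{k+d}/d\le2/\mathbb E\min(J_k,d)$ for $d\le k$. This extends to $d>k$, since the left side is non-increasing and the right side is then constant. We obtain (3) and $g_k\le2/\lambda_k$. Finally, $g_k\ge S_{2k}/(2k)\ge1/(2\lambda_{2k})\ge1/(8\lambda_k)$. □

## 4. TIPPING BEHAVIOR

In this section we prove Theorem 1. The idea is to count the edges that cross a given level and carry an infinite subtree. We show that a ladder of finite cost makes the expected count unbounded. Conversely, if the expected count ever exceeds one, we use its growth to construct such a ladder.

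Until Section 4.5 we assume $W_\infty<\infty$ and rescale so that $W_\infty=1$. Thus $w_j\le\Pr[J_n=j]\le w_j/w_1$ for $j\le n$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the weights unless we say otherwise.

### 4.1 Counting live edges

The edge from $i$ to $\pi(i)$ *crosses level* $m$ if $\pi(i)<m\le i$. A lag $j$ produces such an edge exactly when $\max(m,j)\le i<m+j$, which allows $\min(j,m)$ values of $i$. The expected number of edges crossing level $m$ is therefore at most $m\theta(m,\infty)/w_1<\infty$. In particular, almost surely every position has finitely many children.

Mark each position independently with probability $\varepsilon\in[0,1)$. Call $i$, and the edge to its parent, *live* if the subtree consisting of $i$ and its descendants is infinite or contains a mark. This event is independent of $J_i$. Our interest is in $\varepsilon=0$; positive $\varepsilon$ serves as an approximation.

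Let $q_k$ be the probability that $k$ is live, $D_k$ its number of live children, and $N_m$ the number of live edges crossing level $m$. Put

$$K_m=\mathbb EN_m=\sum_{i\ge m}q_i\Pr[\pi(i)<m],\qquad y_m=\frac{K_m}{m},\qquad\delta_k=K_{k+1}-K_k,\tag{5}$$

with $K_0=0$. Since the tree is infinite, $N_m\ge1$ almost surely for $m\ge1$.

**LEMMA 2.** *The sequences $q_k$ and $\delta_k$ are non-negative and non-increasing. Hence $K_m$ is non-decreasing and concave, and $y_m$ is non-increasing. Furthermore, $y_m\to0$ and*

$$y_m\ge q_{m+n}\,\theta(m,n)\qquad(m,n\ge1),\tag{6}$$

$$y_m\le y_n+Cq_m\,\theta(m,n)\qquad(n\ge m\ge1),\tag{7}$$

$$\delta_k\le Cq_k^2\qquad(k\ge1,\ \varepsilon>0).\tag{8}$$

PROOF. We have $N_1=D_0$ and $N_{k+1}-N_k=D_k-\mathbf 1[k\text{ live}]$ for $k\ge1$. A position is live exactly when it is marked or has a live child. So for $k\ge1$,

$$\delta_k=\mathbb ED_k-q_k=\mathbb E\big(D_k+\mathbf 1[k\text{ marked}]-1\big)_+-\varepsilon.$$

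Take two copies of the tree. Independently for each $d\ge1$, couple $J_{k+d}$ in the first with $J_{k+1+d}$ in the second, so that they agree whenever the latter is at most $k+d$. Shift the marks correspondingly. The subtree of $k+1$ in the second copy, shifted down by one, is then contained in the subtree of $k$ in the first, with its edges and marks.

It follows that $q_k$ and $\mathbb ED_k$ are non-increasing, and so is $\delta_k$ for $k\ge1$. Also $\delta_0=\mathbb ED_0\ge\mathbb ED_1\ge\delta_1$. As $K_m\ge0$ for all $m$, no $\delta_k$ is negative. Dominated convergence gives $y_m\le\theta(m,\infty)/w_1\to0$.

For (6), keep only the lags $j\le n$ in (5). Each arises from $\min(j,m)$ positions $i<m+n$, and each such position contributes at least $q_{m+n}w_j$.

For (7), the terms of (5) with $i<n$ total at most $q_m\,m\theta(m,n)/w_1$. For $i\ge n$, monotonicity of the weights gives $\Pr[\pi(i)<m]\le\frac mn\Pr[\pi(i)<n]$, so the remaining terms total at most $my_n$.

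For (8), note that when $\varepsilon>0$, almost surely $i$ is a live child of $k$ exactly when $\pi(i)=k$ and the line of some marked position contains $i$. For distinct children these events are forced by disjoint sets of lags and marks. Apply the BKR inequality with the marked positions restricted to $[0,R]$, and let $R\to\infty$. This gives $\mathbb E[D_k(D_k-1)]\le(\mathbb ED_k)^2$. Since $\mathbb ED_k=\sum_jq_{k+j}w_j/W_{k+j}\le q_k/w_1$, we get

$$\delta_k\le\mathbb E(D_k-1)_+\le\mathbb E[D_k(D_k-1)]\le q_k^2/w_1^2.\qquad\square$$

### 4.2 Ladders of finite cost

**LEMMA 3.** *If some ladder has finite cost, then $K_m\to\infty$ for $\varepsilon=0$.*

PROOF. First let $\varepsilon>0$. We claim that for $m\ge2$ and $n\ge2m$,

$$\frac1{y_m}\le\frac1{2y_n}+\frac C{\theta(m,n)^2},\tag{9}$$

with $C$ independent of $\varepsilon$.

Suppose $n<16m$, and let $m'=\lfloor m/2\rfloor$. By (6) and (1),

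$$K_m\ge K_{m'}\ge q_{2m'}M_{m'}\ge q_mM_m/16.$$

Concavity and (8) then give

$$\frac1{K_m}-\frac1{K_{2m}}\le\frac{m\delta_m}{K_m^2}\le\frac{Cm}{M_m^2}.$$

Multiply by $m$, and use $y_{2m}\ge y_n$ and $\theta(m,n)\le4^4\theta(m,m)$. This proves (9) in this case.

Suppose $n\ge16m$. We may assume $y_n>y_m/2$, since otherwise (9) is immediate. Let $t=\lfloor n/4\rfloor$. Concavity gives $K_n\le K_t+n\delta_t\le ny_m/4+n\delta_t$, so $\delta_t\ge y_m/4$. By (8), $q_t\ge c\sqrt{y_m}$. Since $t-m\ge n/8$, (6) and (1) yield

$$y_m\ge q_t\,\theta(m,t-m)\ge c\sqrt{y_m}\,\theta(m,n).$$

Hence $1/y_m\le C\theta(m,n)^{-2}$, and the claim is proved.

Iterating (9) along a ladder of finite cost gives, for $1\le r<R$,

$$\frac{2^{-r}}{y_{n_r}}\le\frac{2^{-R}}{y_{n_R}}+C\sum_{s\ge r}2^{-s}\theta_s^{-2}.$$

By (6), $y_{n_R}\ge\varepsilon\theta_R\ge\varepsilon\theta_R^2$, so the first term on the right vanishes as $R\to\infty$. Since $n_r\ge2^r$,

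$$K_{n_r}\ge c\Big(\sum_{s\ge r}2^{-s}\theta_s^{-2}\Big)^{-1}.$$

As $\varepsilon\downarrow0$, each $q_i$ tends to its value at $\varepsilon=0$. By dominated convergence in (5), the bound also holds at $\varepsilon=0$. Its right side tends to infinity with $r$. □

### 4.3 Coalescence

From now on $\varepsilon=0$. We need a lower bound on how often lines merge. Fix $m\ge1$, let $I=[m,2m)$, and write $\langle u,v\rangle=\sum_{k\in I}u(k)v(k)$. Define

$$b(m)=\sum_{d=1}^m\big(d\,\theta(d,m)\big)^{-2}\ge1.$$

For $k\in I$ we have $\mathbb E\min(J_k,d)\ge d\theta(d,m)$, and the latter is non-decreasing in $d$. So (3) gives, for every position $a$,

$$\sum_{k\in I}G(a,k)^2\le1+4b(m)\le5b(m).\tag{10}$$

By (1), we also have

$$b(m')\le Cb(m)\qquad(m'\le m\le4m').\tag{11}$$

Fix positions $a_1,\dots,a_N$, not necessarily distinct, with lines $L_1,\dots,L_N$. Let $A_j=L_1\cup\dots\cup L_j$, with $A_0=\emptyset$, and put

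$$\beta_j(k)=\Pr[k\in L_j\setminus A_{j-1}],\qquad\ell_j=\Pr\big[L_j\cap A_{j-1}\cap[m,\infty)\ne\emptyset\big].$$

**LEMMA 4.** *For every $j$, we have $\sum_{i<j}\langle\beta_i,\beta_j\rangle\le5b(m)\,\ell_j$.*

PROOF. Write $A=A_{j-1}$, so that $\sum_{i<j}\beta_i(k)=\Pr[k\in A]$. Until it first meets $A$, the line $L_j$ uses lags that $A$ has not used. In computing $\beta_j$ and $\ell_j$ we may therefore replace it, up to that meeting, by the line $L=(k_1>k_2>\cdots)$ of $a_j$ in an independent tree.

Condition on $L$. Let $\mathcal E_s$ be the event that at least one of $L_1,\dots,L_{j-1}$ first meets $L$ at $k_s$. Put

$$f_s=\Pr[\mathcal E_s\mid L],\qquad p_s=\Pr\big[A\cap\{k_1,\dots,k_s\}=\emptyset\mid L\big],\qquad p_0=1.$$

Both $f_s$ and $p_s$ depend only on $k_1,\dots,k_s$.

Two lines that first meet $L$ at different points are disjoint until they reach $L$. So if $\mathcal E_s$ and $\mathcal E_1\cup\dots\cup\mathcal E_{s-1}$ both occur, they are forced by disjoint sets of lags. By the BKR inequality, this has probability at most $f_s(1-p_{s-1})$. Hence

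$$p_{s-1}-p_s\ge f_s\,p_{s-1}.$$

The event $\mathcal E_s$ depends only on lags at positions above $k_s$, so it is independent of the line of $k_s$ in the original tree. A union bound gives

$$\Pr[k_t\in A\mid L]\le\sum_{s\le t}f_s\,G(k_s,k_t).$$

Combining these two inequalities with $p_t\le p_{s-1}$ for $s\le t$, we obtain

$$\sum_{i<j}\langle\beta_i,\beta_j\rangle=\mathbb E\sum_{t:\,k_t\in I}p_t\Pr[k_t\in A\mid L]\le\mathbb E\sum_{s:\,k_s\ge m}(p_{s-1}-p_s)\sum_{t\ge s:\,k_t\in I}G(k_s,k_t).$$

Given $k_1,\dots,k_s$, the inner sum has mean $\sum_{k\in I}G(k_s,k)^2\le5b(m)$. Finally, $\mathbb E\sum_{s:\,k_s\ge m}(p_{s-1}-p_s)=\ell_j$. □

We now apply this inequality to the live edges.

**LEMMA 5.** *For $m\ge2$,*

$$q_m^2\le C\,b(m)\,y_m.\tag{12}$$

*If $K_{m_0}>1$, then for all $m\ge m_0$, with $c$ depending also on $K_{m_0}$,*

$$K_{2m}-K_m\ge c\min\Big(K_m,\ \frac{mK_m^2}{M_m^2\,b(m)}\Big).\tag{13}$$

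PROOF. Let $n\ge2m$ and condition on $\mathcal G=\sigma(J_i:i\ge n)$. This determines the $N=N_n$ live edges crossing level $n$ and their lower endpoints $a_1,\dots,a_N$. The lags below $n$ keep their original law, and the live positions below $n$ are exactly the points of $A_N$. We use $\beta_j$ and $\ell_j$ for these starting points.

Two of the $N$ edges lead to the same edge across level $m$ exactly when their lines meet in $[m,\infty)$. Therefore

$$\sum_j\ell_j=\mathbb E[N_n-N_m\mid\mathcal G].\tag{14}$$

For (12), take $n=2m$. By (10) and Lemma 4,

$$\sum_{k\in I}\Pr[k\text{ live}\mid\mathcal G]^2=\sum_{i,j}\langle\beta_i,\beta_j\rangle\le15\,b(m)N.$$

Jensen's inequality gives $mq_{2m}^2\le15b(m)K_{2m}$. Apply this with $\lfloor m/2\rfloor$ in place of $m$, and use (11) and the monotonicity of $q$ and $K$.

For (13), take $n=8m$. Call $j$ *high* if $a_j\ge4m$, and put $\gamma_j=G(a_j,\cdot)$. For high $j$, Lemma 1 gives

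$$c/M_m\le\gamma_j(k)\le C/M_m\qquad(k\in I).$$

Let $Z$ be the number of visits of a line to $I$. The steps it takes from points of $I$ have total length less than $2m$, and each has conditional mean at least $\lambda_m\ge M_m$. Thus $\mathbb EZ\le2m/M_m$ from any starting point. The Markov property then gives $\mathbb EZ^2\le2(2m/M_m)^2$. By Cauchy–Schwarz,

$$\sum_{k\in I}\big(\gamma_j(k)-\beta_j(k)\big)\le C\frac m{M_m}\sqrt{\ell_j}.$$

Since $0\le\beta_j\le\gamma_j$, it follows that for high $i$ and $j$,

$$\langle\beta_i,\beta_j\rangle\ge\big(c-C\sqrt{\ell_i}-C\sqrt{\ell_j}\,\big)\frac m{M_m^2}.$$

Choose a constant $\eta>0$ so that the factor in parentheses is at least $c/2$ when $\ell_i,\ell_j\le\eta$.

Let $H$ be the number of high indices, $V=(H-1)_+$, and $\kappa=m/(M_m^2b(m))$. If $\sum_j\ell_j<\eta V/2$, then more than $V/2+1$ high indices have $\ell_j\le\eta$. These form at least $V^2/8$ pairs, and Lemma 4 gives $\sum_j\ell_j\ge c\kappa V^2$. So in every case

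$$\sum_j\ell_j\ge c\min(V,\kappa V^2)\ge c\,\varphi(V),\qquad\varphi(v)=\frac{\kappa v^2}{1+\kappa v}.$$

The function $\varphi$ is increasing and convex, and $\varphi(v)\ge\frac12\min(v,\kappa v^2)$. By (14) and Jensen's inequality, $K_{8m}-K_m\ge c\varphi(\mathbb EV)$.

To bound $\mathbb EV$, reveal which positions $i\ge8m$ have $\pi(i)<8m$, and reveal the parents of the other positions $i\ge8m$. This determines which crossing edges are live. Their lower endpoints are then independent, and each is at least $4m$ with probability at least $1/2$. As $N\ge1$, the conditional mean of $V$ is at least $N/2-1+2^{-N}\ge(N-1)/4$. Hence

$$\mathbb EV\ge\tfrac14(K_m-1)\ge\tfrac14(1-1/K_{m_0})K_m.$$

Concavity gives $K_{2m}-K_m\ge(K_{8m}-K_m)/7$, and (13) follows. □

### 4.4 Constructing a ladder

The factor $b(m)$ can be very large at some levels. The next lemma finds, in each step of a ladder, a level where it is controlled by the partial cost $B_r=\sum_{s\le r}2^{-s}\theta_s^{-2}$.

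**LEMMA 6.** *For every ladder and every $r$, there is an integer $m_r^*\in[n_r,n_{r+1}]$ with $b(m_r^*)\le CB_r$.*

PROOF. Write $n=n_r$. Call $m\in[n,n_{r+1}]$ *good* if

$$\theta(d,m)\ge\frac{\theta_r}{13}\Big(\frac nd\Big)^{1/4}\qquad\text{for all }d\in[n,m].$$

Suppose no $m$ is good. Start at $m=n_{r+1}$ and choose a violating $d$. If $d\ge2n$, replace $m$ by $\lfloor d/2\rfloor$ and repeat. This replacement lowers $\theta(n,m)$ by at most $W_m-W_{\lfloor d/2\rfloor}\le2\theta(d,m)$. If $d<2n$, stop; at that point $\theta(n,m)\le2\theta(d,m)$.

The chosen values of $d$ are all at least $n$, and each is at most half the previous one. Adding up gives

$$\theta_r\le\frac{2\theta_r}{13}\sum_{l\ge0}2^{-l/4}<\theta_r,$$

a contradiction.

Let $m_r^*$ be good. The terms of $b(m_r^*)$ with $d\ge n_r$ total at most $C\theta_r^{-2}/n_r\le C2^{-r}\theta_r^{-2}$. Now put $n_{-1}=0$. For $0\le s\le r$ and $n_{s-1}<d\le n_s$, we have

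$$\theta(d,m_r^*)\ge\theta(n_s,m_r^*)\ge\theta_s/13.$$

The last inequality follows from goodness when $s=r$, and from $m_r^*\ge n_{s+1}$ when $s<r$. Since $\sum_{d>n_{s-1}}d^{-2}\le2^{1-s}$, these terms total at most $C2^{-s}\theta_s^{-2}$. Summing over $s$ finishes the proof. □

**LEMMA 7.** *If $K_{m_0}>1$ for some $m_0$, then some ladder has finite cost.*

PROOF. Constants in this proof may depend on $K_{m_0}$. Let $z(m)=1/y_m=m/K_m$. By Lemma 2, $z$ is non-decreasing and unbounded, and $z(m)/m$ is non-increasing. Define a ladder by $n_0=\max(m_0,2)$ and

$$n_{r+1}=\min\{n\ge2n_r:\ z(n)\ge\tfrac32z(n_r)\}.$$

Write $z_r=z(n_r)$. If $n_{r+1}=2n_r$, then $z_{r+1}\le2z_r$. If $n_{r+1}>2n_r$, then $n_{r+1}-1\ge4$, and minimality gives

$$z_{r+1}\le\tfrac54z(n_{r+1}-1)\le\tfrac{15}8z_r.\tag{15}$$

Let $r\ge1$. By (12) and Lemma 6,

$$q_{n_r}^2\le q_{m_{r-1}^*}^2\le\frac{CB_{r-1}}{z_{r-1}}\le\frac{CB_r}{z_r}.$$

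On the other hand, (7) gives $1/(3z_r)\le1/z_r-1/z_{r+1}\le Cq_{n_r}\theta_r$. Together these yield

$$z_r\ge\frac c{\theta_r^2B_r}.\tag{16}$$

We claim that

$$2z_r-z_{r+1}\ge\frac c{\theta_r^2B_r}.\tag{17}$$

If $n_{r+1}>2n_r$, this follows from (15) and (16). Otherwise put $m=n_r$, so that $n_{r+1}=2m$. Using $K_{2m}\le2K_m$ and (13),

$$2z_r-z_{r+1}=\frac{2m(K_{2m}-K_m)}{K_mK_{2m}}\ge c\min\Big(z_r,\ \frac{m^2}{M_m^2\,b(m)}\Big).$$

Here $M_m/m\le\theta_r$. Also $m\le m_r^*\le2m$, so $b(m)\le CB_r$ by (11) and Lemma 6. With (16), this proves (17).

Multiply (17) by $2^{-r}$ and sum over $r\ge1$. The left side telescopes, so

$$\sum_{r\ge1}\frac{B_r-B_{r-1}}{B_r}\le Cz_1<\infty.$$

By the Abel–Dini theorem, $B_r$ is bounded. □

### 4.5 The three regimes

PROOF OF THEOREM 1. Suppose $W_\infty=\infty$ and fix $k<h$. The events $\{\pi(n)=k\}$, $n\ge h$, are independent, with probabilities $w_{n-k}/W_n\ge w_n/W_n$. These probabilities have infinite sum by the Abel–Dini theorem. By the second Borel–Cantelli lemma, $x_k$ survives almost surely.

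Now let $W_\infty<\infty$. For $m\ge h$, the positions in $[m,\infty)$ are partitioned into finitely many subtrees, one for each edge crossing level $m$. The item is constant on each subtree. The survivors are therefore exactly the items carried by the live edges crossing level $m$.

If every ladder has infinite cost, Lemma 7 gives $K_h=1$. Then $N_h=1$ almost surely, and the process tips.

Finally, suppose some ladder has finite cost. All weights are then positive, since finitely supported weights have $\theta_r\le C2^{-r}$ on every ladder. By Lemma 3, we can choose $m\ge h$ with $\Pr[N_m\ge|E|]>0$. So there are finite sets $Q'\subseteq Q\subset[m,\infty)$, with $|Q'|\ge|E|$, for which the following event has positive probability: the edges crossing level $m$ start exactly at $Q$, and the live ones start exactly at $Q'$.

Given this event, the parents of the positions in $Q$ are independent, and each takes every value in $[0,m)$ with positive probability. For any nonempty $E'\subseteq E$, we can therefore place the parents of $Q'$ in the initial history so that the items they carry are exactly those of $E'$. □

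## 5. LONG-RUN SHARES

We now turn from survival to frequency. The weights need not be summable in this section.

PROOF OF THEOREM 2. Fix an item $e$ and let $X_n=\mathbf 1[x_n=e]$. Put $\xi_0=X_0$ and

$$\xi_n=X_n-\sum_{j\le n}\frac{w_j}{W_n}X_{n-j}\qquad(n\ge1).$$

By induction, $X_n=\sum_{k\le n}G(n,k)\xi_k$. The $\xi_k$ are constants for $k<h$. For $k\ge h$ they are martingale differences, with variances $\sigma_k^2\le1$. Setting $g_0=1$, we have for $m\ge h$

$$Y_m:=\sum_{k<m}g_k\xi_k=\lim_{n\to\infty}\mathbb E[X_n\mid x_0,\dots,x_{m-1}].$$

This is a martingale with values in $[0,1]$. It converges almost surely and in $L^2$ to a limit $Y$, and

$$\sum_{k\ge h}g_k^2\sigma_k^2<\infty.\tag{18}$$

**Existence of the share.** Let $\bar X_n=\frac1n\sum_{i<n}X_i$. By (2) and orthogonality,

$$\mathbb E(\bar X_n-Y_n)^2\le O(n^{-2})+\sum_{h\le k<n}(k/n)^2g_k^2\sigma_k^2.$$

By (18), this is summable along $n=\lceil\rho^i\rceil$ for every $\rho>1$. So $\bar X_n\to Y$ almost surely along each such sequence. Since $n\bar X_n$ is non-decreasing, all limit points of $\bar X_n$ lie in $[Y/\rho,\rho Y]$. Letting $\rho\downarrow1$ through rational values gives $F(e)=Y$.

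**The divergent case.** Suppose $\Lambda_n=\sum_{d\le n}\lambda_d^{-2}\to\infty$. For $1\le d\le k$ we have $\mathbb E\min(J_k,d)\ge\lambda_d$, so Lemma 1 gives $|G(k+d,k)-g_k|\le2/\lambda_d$. For $d>k$, (2) bounds the same difference by $g_kk/d$. Since $kg_k^2\le4\Lambda_k$ and $\Lambda_k\ge1$,

$$\sum_{n\ge k}\big(G(n,k)-g_k\big)^2\le9\Lambda_k\qquad(k\ge1).$$

Let $\omega_n=\lambda_n^{-2}/\Lambda_n$. This sequence is non-increasing, and its sum is infinite by the Abel–Dini theorem. Since $X_n-Y_{n+1}=\sum_{1\le k\le n}(G(n,k)-g_k)\xi_k$, we have

$$\sum_{n\ge h}\omega_n\,\mathbb E(X_n-Y_{n+1})^2\le O(1)+9\sum_{k\ge h}\lambda_k^{-2}\sigma_k^2,$$

where $O(1)$ accounts for the finitely many $k<h$. The right side is finite by (18) and $g_k\ge1/(8\lambda_k)$. Hence $X_n\to Y$ in $L^2$ along a subsequence, which forces $Y\in\{0,1\}$ almost surely. The shares sum to one, so one of them equals one.

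**The convergent case.** Suppose $\sum\lambda_n^{-2}<\infty$. Then $\sum g_k^2<\infty$, and all weights are positive because $\lambda_n$ is unbounded.

Let $\nu_{n,m}$ be the law of the first point in $[0,m)$ on the line of $n\ge m$. For arbitrary real values of $X_0,\dots,X_{m-1}$, with $\xi_k$ defined as above,

$$\sum_{k<m}\nu_{n,m}(k)X_k=\sum_{k<m}G(n,k)\xi_k,$$

because both sides extend these values by the same recursion in $n$. Thus $\nu_{n,m}$ converges to a probability vector $\nu_m$, and $Y_m=\sum_{k<m}\nu_m(k)X_k$.

The probability $\nu_{n,m}(k)=\sum_{a\ge m}G(n,a)\Pr[\pi(a)=k]$ is non-decreasing in $k<m$. So every atom of $\nu_m$ is at most $\nu_m(m-1)=g_{m-1}$, which tends to zero.

Given a probability vector $p$ on $E$, we can therefore choose $x_h,\dots,x_{m-1}$ so that, for every item $e$, the corresponding $Y_m$ is $p(e)+o(1)$ as $m\to\infty$. Each such choice has positive probability. Given it, $F(e)$ has mean $Y_m$ and variance at most $\sum_{k\ge m}g_k^2=o(1)$. By Chebyshev's inequality, every neighborhood of $p$ has positive probability. □

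## 6. POWER LAWS AND TWO EXAMPLES

For many weights, the ladder test reduces to one series. Let $\mu_n=n\theta(n,\infty)=\sum_jw_j\min(j,n)$.

**COROLLARY 1.** *Let the weights be non-increasing and summable, and let $|E|\ge2$. For almost sure tipping, $\sum\mu_n^{-2}=\infty$ is sufficient and $\sum M_n^{-2}=\infty$ is necessary. If $n\sum_{j>n}w_j=O(M_n)$, then each condition is both necessary and sufficient.*

PROOF. Every ladder has $\theta_r\le\theta(2^r,\infty)$, so its cost is at least $\sum_r2^r\mu_{2^r}^{-2}$. The ladder $n_r=2^r$ has cost at most $\sum_r2^rM_{2^r}^{-2}$. Now apply Cauchy's condensation test and Theorem 1. The last claim follows from $\mu_n=M_n+n\sum_{j>n}w_j$. □

**COROLLARY 2.** *For $w_j=j^{-\alpha}$ and $|E|\ge2$, the process behaves as follows.*

| Exponent | Probability of tipping | Survivors | Shares |
|---|---|---|---|
| $0\le\alpha\le1$ | $0$ | all of $E$ | full support |
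| $1<\alpha<3/2$ | in $(0,1)$ | any nonempty subset is possible | full support |
| $\alpha\ge3/2$ | $1$ | one item | one item has share one |

PROOF. For $\alpha\le1$, we have $W_\infty=\infty$ and $\lambda_n\ge cn/\log(n+1)$. For $\alpha>1$, the quantities $\mu_n$, $M_n$, and $\lambda_n$ have the same order. That order is $n^{2-\alpha}$, $\log n$, or $1$, according as $\alpha<2$, $\alpha=2$, or $\alpha>2$. Their inverse squares have infinite sum exactly when $\alpha\ge3/2$. Apply Corollary 1 and Theorems 1 and 2. □

Without the tail condition, neither series in Corollary 1 decides tipping. To see this, let $T_i=2^{6\cdot4^i}$, so that $T_{i+1}=T_i^4$, and consider the non-increasing weights

$$w_j=\sum_{i\ge0}\frac{\rho_i}{T_i}\mathbf 1[j\le T_i],\qquad\text{where }\sum_i\rho_i\le1.$$

**Share one without certain tipping.** Take $\rho_i=(i+2)^{-2}$. The ladder $n_r=T_r$ has $\theta_r\ge\rho_r/2$, so its cost is finite. By Theorem 1, with positive probability all items survive.

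However, at $n=T_i^2$ we have $M_n\le T_i+n^2/T_{i+1}\le2\sqrt n$. A summable non-increasing sequence is $o(1/n)$, so $\sum M_n^{-2}=\infty$, and hence $\sum\lambda_n^{-2}=\infty$. By Theorem 2, some item almost surely has share one.

**Certain tipping with $\sum\mu_n^{-2}<\infty$.** Take $\rho_i=2^{-4^i}$. For $T_i\le n<T_{i+1}$ we have $\mu_n\ge(\rho_iT_i+\rho_{i+1}n)/2$. This range contributes at most $4/(\rho_i\rho_{i+1}T_i)=4\rho_i$ to $\sum\mu_n^{-2}$, so the series converges.

Suppose some ladder has finite cost. Then $\theta_r\ge2^{-r/2}$ for all large $r$. Let $R_i=\min\{r:n_r\ge T_i\}$, and for large $i$ take $r=2R_i+2$. The summands of $w$ with index at most $i$ contribute at most $T_i/n_r\le2^{-R_i-2}$ to $\theta_r$. The other summands must then contribute at least $2^{-R_i-2}$, which gives

$$2^{-R_i-2}\le\min\Big(2\rho_{i+1},\ \frac{n_{r+1}}{T_{i+1}}\Big).$$

The first bound says that $R_i\ge4^{i+1}-3$. The second says that $R_{i+1}\le(r+1)+(R_i+2)=3R_i+5$, so $R_i=O(3^i)$. These are incompatible. Every ladder therefore has infinite cost, and the process tips almost surely.

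## 7. CONCLUSIONS

For non-increasing recency weights and a fixed initial set of items, we determined when tipping is impossible, when it is possible but uncertain, and when it is certain. We also proved that long-run shares exist and found when one item almost surely takes share one. For power laws, both certainty thresholds lie at $\alpha=3/2$, while for general weights they differ.

Our proofs use monotonicity throughout. We leave open the corresponding criteria for non-monotone weights, and for the hybrid model of [2], in which items also differ in quality.

## 8. REFERENCES

[1] M. Aizenman and D. J. Barsky. Sharpness of the phase transition in percolation models. *Communications in Mathematical Physics*, 108:489–526, 1987.

[2] A. Anderson, R. Kumar, A. Tomkins, and S. Vassilvitskii. The dynamics of repeat consumption. In *WWW*, 2014.

[3] R. Arratia. Limiting point processes for rescalings of coalescing and annihilating random walks on $\mathbb Z^d$. *Annals of Probability*, 9:909–936, 1981.

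[4] J. van den Berg and H. Kesten. Randomly coalescing random walk in dimension $\ge3$. In *In and Out of Equilibrium*. Birkhäuser, 2002.

[5] H. Biermé, O. Durieu, and Y. Wang. Invariance principles for operator-scaling Gaussian random fields. *Annals of Applied Probability*, 27:1190–1234, 2017.

[6] J. Blath, A. González Casanova, N. Kurt, and D. Spanò. The ancestral process of long-range seed bank models. *Journal of Applied Probability*, 50:741–759, 2013.

[7] F. Chierichetti, R. Kumar, and A. Tomkins. Asymptotic behavior of sequence models. In *WWW*, pages 2824–2830, 2020.

[8] K. B. Erickson. The strong law of large numbers when the mean is undefined. *Transactions of the American Mathematical Society*, 185:371–381, 1973.

[9] E. Foxall and J. Labossiere. Takeover, fixation and identifiability in finite neutral genealogy models. arXiv:2104.00193, 2021.

[10] A. Hammond and S. Sheffield. Power law Pólya's urn and fractional Brownian motion. *Probability Theory and Related Fields*, 157:691–719, 2013.

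[11] S. Lepsveridze and E. Mossel. Sharp threshold for the convergence of nonstationary averaging. arXiv:2603.16678, 2026.

[12] D. Reimer. Proof of the van den Berg–Kesten conjecture. *Combinatorics, Probability and Computing*, 9:27–32, 2000.
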